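# A Short Convergence Proof for Nonconvex ADMM in Cauchy Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract** Blurred images with Cauchy noise can be restored by minimizing total variation plus a nonconvex logarithmic data term. Mei, Dong, Huang and Yin solve this problem by the alternating direction method of multipliers (ADMM). Their main theorem states that the iterates converge to a stationary point from any initialization, provided that the blurring matrix has full column rank and the penalty parameter exceeds $\lambda/\gamma^2$. Here $\lambda$ is the regularization parameter and $\gamma$ is the scale of the noise. We give a short proof under the same assumptions. A change of variables removes the multiplier, after which descent follows from one strong convexity inequality. Writing total variation as a maximum over angles then removes the need for nonsmooth Kurdyka–Łojasiewicz theory. Beyond calculus and basic convex analysis, the proof uses only the classical gradient inequality for real analytic functions.

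## 1 Introduction

Cauchy noise is a heavy-tailed, impulsive noise that occurs in radar and underwater acoustics. An image $u\in\mathbb R^N$ with $N=n^2$ pixels is observed as $f=Ku+\eta$, where $K\in\mathbb R^{N\times N}$ is a blurring matrix and the entries of $\eta$ are independent Cauchy variables of scale $\gamma>0$. Maximum a posteriori estimation with a total variation (TV) prior leads to the model

$$\min_{u\in\mathbb R^N}\ \sum_{i=1}^N\|D_iu\|+\frac\lambda2\sum_{i=1}^N\log\left(\gamma^2+(Ku-f)_i^2\right),\tag{1}$$

where $\lambda>0$, $D_iu\in\mathbb R^2$ is the discrete gradient at pixel $i$, and $\|\cdot\|$ is the Euclidean norm.

In [15], Sciacchitano et al. made this model convex by adding a quadratic term. In [12], Mei et al. applied ADMM directly to (1). Their main result [12, Theorem 4.2] asserts that the whole sequence of iterates converges when $K$ has full column rank and the penalty parameter satisfies $\beta>L:=\lambda/\gamma^2$. Their argument follows Wang et al. [18]. It estimates the decrease and the subgradients of the augmented Lagrangian, and then invokes the nonsmooth Kurdyka–Łojasiewicz (KL) inequality [5] and the convergence argument of [3]. However, the decrease estimate [12, (18)] applies a convexity inequality to the data term, which is not convex. With the usual Lipschitz bound in its place, that computation requires $\beta>2L$.

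Other analyses of nonconvex splitting methods are available. In [9, 10], Li and Pong proved convergence of ADMM and of Douglas–Rachford splitting for semi-algebraic problems, assuming a cluster point and a sufficiently large penalty or small step. In [17], Themelis and Patrinos obtained a tight decrease estimate, which covers the full range $\beta>L$ for (1). It rests on an equivalence between the two methods, the Douglas–Rachford envelope, a refined lower bound for smooth functions, and a case analysis. The simplest complete route to the theorem that we know from the literature combines this estimate with a subgradient bound and the nonsmooth KL theory of [3, 5].

In this paper, we simplify both halves of that route.

- **Descent.** In the variable $y=v-w/\beta$, where $v$ is the splitting variable and $w$ is the multiplier, ADMM is a two-block descent method for a function that is strongly convex in each block. There is no dual ascent step to compensate for, and the decrease estimate takes one line.
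- **Convergence.** Every subgradient of TV is an ordinary gradient of one fixed analytic function with additional angle variables. Hence the classical Łojasiewicz inequality suffices. We need no limiting subdifferentials, no verification of a nonsmooth KL property, and no abstract convergence theorem.

Both devices have precedents. Wang et al. [18] observed that the smooth block controls the multiplier and makes ADMM resemble coordinate descent. We use the upper Moreau envelope [8] and the change of variables by which Themelis et al. [16, Lemmas 5 and 6] related the forward-backward envelope to their difference-of-convex envelope. Our Lemma 3.1 is essentially their Lemma 5 for an analytic function. In [6], Dinh and Pham derived a nonsmooth gradient inequality for the largest eigenvalue from a smooth inequality in more variables, and smooth over-parametrizations of sparsity penalties are studied in [13]. The final compactness and summation argument is standard [1, 2], and we include it in full. Our contribution is the short proof that these devices yield for ADMM.

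Section 2 records the properties of the model that we need. Section 3 states and proves the convergence theorem, and Sect. 4 concludes.

## 2 Nonconvex Variational Model

Set

$$\mathcal F(u)=\sum_{i=1}^N\|D_iu\|,\qquad \mathcal G(v)=\frac\lambda2\sum_{i=1}^N\log\left(\gamma^2+(v_i-f_i)^2\right).$$

The function $\mathcal F$ is convex, continuous and nonnegative. The function $\mathcal G$ is real analytic, bounded below, and tends to $+\infty$ as $\|v\|\to\infty$. Its Hessian is diagonal, with entries $a_i=L(1-s_i)/(1+s_i)^2$, where $s_i=(v_i-f_i)^2/\gamma^2\ge0$. Since $(1+s)^2+8(1-s)=(s-3)^2\ge0$, we have

$$-\frac L8\le a_i\le L.\tag{2}$$

Problem (1) is the minimization of $\mathcal F(u)+\mathcal G(v)$ subject to $Ku=v$. Its augmented Lagrangian is

$$\mathcal L_\beta(u,v,w)=\mathcal F(u)+\mathcal G(v)+\langle w,Ku-v\rangle+\frac\beta2\|Ku-v\|^2.$$

This is the sum of $\mathcal F$ and a smooth function. Thus $(u,v,w)$ is a stationary point of $\mathcal L_\beta$ exactly when

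$$Ku=v,\qquad w=\nabla\mathcal G(v),\qquad -K^\top w\in\partial\mathcal F(u),\tag{3}$$

where $\partial$ denotes the subdifferential of convex analysis.

## 3 Convergence of the ADMM Algorithm

### 3.1 The Gradient Inequality for Analytic Functions

We quote one non-elementary result. It is the smooth special case of the KL inequality used in [12].

**Theorem 3.1** (Łojasiewicz [11]) *Let $H:\mathbb R^m\to\mathbb R$ be real analytic and let $\bar z\in\mathbb R^m$. There are $C>0$ and $\alpha\in(0,1)$ such that*

$$|H(z)-H(\bar z)|^\alpha\le C\|\nabla H(z)\|$$

*for all $z$ in an open neighborhood of $\bar z$.*

Proofs can also be found in [4, Proposition 6.8] and [7, Theorem 1]. They treat the case $\nabla H(\bar z)=0$; the other case follows from continuity.

### 3.2 The ADMM Algorithm for Solving (1)

**Algorithm 1** (ADMM of [12]) Given $(u^0,v^0,w^0)$, compute for $k=0,1,2,\dots$

$$u^{k+1}=\arg\min_u\ \mathcal F(u)+\frac\beta2\left\|Ku-v^k+\frac{w^k}\beta\right\|^2,\tag{4}$$

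$$v^{k+1}=\arg\min_v\ \mathcal G(v)+\frac\beta2\left\|Ku^{k+1}-v+\frac{w^k}\beta\right\|^2,\tag{5}$$

$$w^{k+1}=w^k+\beta(Ku^{k+1}-v^{k+1}).\tag{6}$$

**Theorem 3.2** ([12, Theorem 4.2]) *Suppose that $\beta>\lambda/\gamma^2$ and that $K$ has full column rank. For every initial point, the whole sequence $(u^k,v^k,w^k)$ of Algorithm 1 converges, and its limit is a stationary point of $\mathcal L_\beta$.*

We assume these hypotheses from now on. Together with (2), they make both subproblems strongly convex, so the iterates are well defined. For the proof, we introduce

$$\mathcal R(y)=\max_v\left\{\mathcal G(v)-\frac\beta2\|v-y\|^2\right\},\qquad J(u,y)=\mathcal F(u)+\frac\beta2\|Ku-y\|^2+\mathcal R(y).\tag{7}$$

The first lemma describes $\mathcal R$.

**Lemma 3.1** *The function $\mathcal R$ is real analytic, $\mathcal R\ge\mathcal G$, and*

$$\nabla\mathcal R\big(v-\nabla\mathcal G(v)/\beta\big)=\nabla\mathcal G(v)\quad\text{for all }v.\tag{8}$$

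*Moreover, $\nabla^2\mathcal R\succeq-\frac\beta9I$ and $\|\nabla^2\mathcal R\|\le M:=\beta L/(\beta-L)$.*

*Proof* The map $T(v)=v-\nabla\mathcal G(v)/\beta$ acts on each coordinate by an analytic function with derivative at least $1-L/\beta>0$. Hence it is a bijection of $\mathbb R^N$ with an analytic inverse.

The function in braces in (7) is strictly concave in $v$, with gradient $\beta(y-T(v))$. Its maximizer is therefore $v=T^{-1}(y)$. Thus $\mathcal R$ is analytic, and the chain rule gives $\nabla\mathcal R(y)=\beta(v-y)=\nabla\mathcal G(v)$, which is (8).

Differentiating (8) shows that $\nabla^2\mathcal R$ is diagonal with entries $\beta a_i/(\beta-a_i)$. These are at least $-\beta/9$ because $-\beta/8\le a_i<\beta$, and at most $M$ in absolute value because $|a_i|\le L$. Taking $v=y$ in (7) gives $\mathcal R\ge\mathcal G$. $\square$

Next we show that Algorithm 1 is a descent method for $J$. Put

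$$y^k=v^k-w^k/\beta,\qquad d^k=y^{k+1}-y^k,\qquad J_k=J(u^{k+1},y^k).$$

Then (4) says that $u^{k+1}$ minimizes $J(\cdot,y^k)$. The optimality condition of (5), combined with (6) and (8), gives

$$w^k=\nabla\mathcal G(v^k)=\nabla\mathcal R(y^k)\qquad(k\ge1).\tag{9}$$

**Lemma 3.2** *The sequence $(u^{k+1},y^k)$ is bounded, and for all $k\ge1$,*

$$J_k-J_{k+1}\ge\frac\beta3\|d^k\|^2,\qquad \|\nabla_yJ(u^{k+1},y^k)\|\le(\beta+2M)\|d^k\|.\tag{10}$$

*Proof* Let $\varphi=J(u^{k+1},\cdot)$. By Lemma 3.1, $\varphi$ is strongly convex with modulus $8\beta/9$. By (9) and (6),

$$\nabla\varphi(y^{k+1})=\beta(y^{k+1}-Ku^{k+1})+w^{k+1}=\beta(v^{k+1}-Ku^{k+1})=\nabla\mathcal R(y^k)-\nabla\mathcal R(y^{k+1}).\tag{11}$$

Since $u^{k+2}$ minimizes $J(\cdot,y^{k+1})$, it follows that

$$J_k-J_{k+1}\ge\varphi(y^k)-\varphi(y^{k+1})\ge\left\langle\nabla\mathcal R(y^{k+1})-\nabla\mathcal R(y^k),d^k\right\rangle+\frac{4\beta}9\|d^k\|^2\ge\frac\beta3\|d^k\|^2,$$

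where the last step uses $\nabla^2\mathcal R\succeq-\frac\beta9I$. The second inequality in (10) holds because $\|\nabla\varphi(y^{k+1})\|\le M\|d^k\|$ by (11), and $\nabla\varphi$ is $(\beta+M)$-Lipschitz.

Finally, $\frac\beta2\|Ku^{k+1}-y^k\|^2+\mathcal G(y^k)\le J_k\le J_1$. This bounds $y^k$ and $Ku^{k+1}$, and hence $u^{k+1}$. $\square$

The last lemma deals with the nonsmoothness of TV. The map $p(a,b)=(\sin a\cos b,\ \sin a\sin b)$ sends both $\mathbb R^2$ and $[0,2\pi]^2$ onto the closed unit disk. For $\theta=(\theta_1,\dots,\theta_N)\in(\mathbb R^2)^N$, define the real analytic function

$$\Phi(u,\theta)=\sum_{i=1}^N\langle p(\theta_i),D_iu\rangle.$$

**Lemma 3.3** *If $\xi\in\partial\mathcal F(u)$, then some $\theta\in[0,2\pi]^{2N}$ satisfies*

$$\Phi(u,\theta)=\mathcal F(u),\qquad\nabla_u\Phi(u,\theta)=\xi,\qquad\nabla_\theta\Phi(u,\theta)=0.$$

*Proof* By the sum and chain rules for finite convex functions [14, Theorems 23.8 and 23.9], $\xi=\sum_iD_i^\top q_i$ with $\|q_i\|\le1$ and $\langle q_i,D_iu\rangle=\|D_iu\|$. Choosing $\theta_i\in[0,2\pi]^2$ with $p(\theta_i)=q_i$ gives the first two identities. Since $\Phi(u,\cdot)\le\mathcal F(u)$ on all of $\mathbb R^{2N}$, this $\theta$ is an unconstrained maximizer, which gives the third. $\square$

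*Proof of Theorem 3.2* Consider the real analytic function

$$H(u,y,\theta)=\Phi(u,\theta)+\frac\beta2\|Ku-y\|^2+\mathcal R(y).$$

The optimality condition of (4) is

$$\beta K^\top(y^k-Ku^{k+1})\in\partial\mathcal F(u^{k+1}).\tag{12}$$

Let $\theta^k$ be given by Lemma 3.3 for this subgradient. The points $z^k=(u^{k+1},y^k,\theta^k)$ form a bounded sequence, and

$$H(z^k)=J_k,\qquad\nabla H(z^k)=\big(0,\ \nabla_yJ(u^{k+1},y^k),\ 0\big).\tag{13}$$

By Lemma 3.2, $J_k$ decreases to a finite limit $J_\infty$. Put $h_k=J_k-J_\infty$.

The cluster points of $(z^k)$ form a compact set on which $H=J_\infty$. Apply Theorem 3.1 at each of them and take a finite subcover. For all large $k$, the point $z^k$ lies in one of these neighborhoods and $h_k\le1$. Let $\alpha<1$ be the largest of the finitely many exponents. By (13) and (10), there is $C>0$ such that

$$h_k^\alpha\le C\|d^k\|\quad\text{for all large }k.$$

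For such $k$, if $h_k>0$, then (10) gives

$$\|d^k\|\le\frac{C\|d^k\|^2}{h_k^\alpha}\le\frac{3C}\beta\cdot\frac{h_k-h_{k+1}}{h_k^\alpha}\le\frac{3C}\beta\int_{h_{k+1}}^{h_k}t^{-\alpha}\,dt.$$

If $h_k=0$, then $d^k=0$ by (10). Since $\int_0^1t^{-\alpha}\,dt<\infty$, we obtain $\sum_k\|d^k\|<\infty$. Hence $y^k$ converges to some $y^*$.

It follows that $w^k=\nabla\mathcal R(y^k)$ converges to some $w^*$, and that $v^k\to v^*:=y^*+w^*/\beta$. By (6), $Ku^k\to v^*$. As $K$ has full column rank, $u^k$ converges to a point $u^*$ with $Ku^*=v^*$. The graph of $\partial\mathcal F$ is closed, so passing to the limit in (9) and (12) gives $w^*=\nabla\mathcal G(v^*)$ and $-K^\top w^*\in\partial\mathcal F(u^*)$. These are the conditions (3). $\square$

*Remark 1* Completing the square shows that $J_k=\mathcal L_\beta(u^{k+1},v^k,w^k)$ for $k\ge1$. Thus the decreasing quantity is the same as in [17], and the saving in Lemma 3.2 comes from the choice of variable. This choice also explains the threshold in Theorem 3.2: $\beta>\lambda/\gamma^2$ is exactly the condition under which $v\mapsto v-\nabla\mathcal G(v)/\beta$ is a diffeomorphism.

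## 4 Conclusion

We have proved the convergence theorem of Mei et al. for every initial point, every $K$ of full column rank and every $\beta>\lambda/\gamma^2$. The variable $y=v-w/\beta$ reduces the decrease estimate to strong convexity. The angle variables reduce the convergence of the whole sequence to the classical gradient inequality for a single analytic function.
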